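# Sharp Limits of Plug-in Inference for the Optimal Value Function in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of an optimal treatment regime is often estimated by fitting a rule and evaluating it on the same data. For a linear treatment contrast, Shi, Song, Lu and Zhang showed that this is valid for every sufficiently sparse and accurate fitted rule. We determine how far such a guarantee can go when the propensity score is known. For bounded covariates under moment and margin conditions, we give a necessary and sufficient condition on the sparsity and the $\ell_1$ error. It shows that their rate condition cannot be weakened, even by a logarithm. We then find the exact worst-case optimism on shrinking Euclidean balls that are not too small, in a design built from independent coordinates with bounded scores. The rules use $s$ designated covariates and $k$ of $p_0$ irrelevant ones, where $k\to\infty$, $k=o(p_0)$ and $s+k\log(p_0/k)=o(n)$. The optimism is governed by the effective dimension $\mathcal D=s(x+2)^{3/2}x^{-1/2}$, where $x\ge1$ solves $x-1-\log x=2k\log(p_0/k)/s$. In this design, best-subset value search attains the worst case, and its estimated value is root-$n$ equivalent to the oracle estimator if and only if $\mathcal D=o(n^{1/4})$.

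**Keywords:** optimal treatment regime, ultrahigh dimensions, optimal value function, optimism, best-subset selection, Lévy's Brownian field.

## 1. Introduction

Patients with the same diagnosis often benefit from different treatments. An optimal treatment regime (OTR) makes the best assignment given each patient's covariates, and its mean outcome is called the optimal value. A simple estimator of this value evaluates a fitted rule on the sample that produced it. The result can be optimistic, because the rule may have adapted to noise in the outcomes.

With a fixed number of covariates, [25] argued that this optimism is negligible for the (augmented) inverse propensity-score weighted estimator, or (A)IPWE. [22] extended the conclusion to dimension $p\gg n$. Their Theorem 3.1 covers any estimator $\widehat\beta$ of a linear contrast with at most $\kappa$ nonzero entries, provided that

$$\max(n^{1/4},\kappa\log p)\|\widehat\beta-\beta_0\|_1=o_p(1)\tag{1.1}$$

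and $\kappa\log p\log n=o(\sqrt n)$. [18] and [10] instead evaluate rules sequentially. More recently, [2] exhibited optimism in the evaluation of fitted policies, and [15] proposed an Onsager correction for evaluation without sample splitting. The local behaviour of the IPWE also underlies cube root asymptotics [16]. For the related maximum score estimator, [20] obtained rates up to logarithms in growing and ultrahigh dimensions. To our knowledge, neither the necessity of (1.1) nor the exact optimism caused by variable selection has been determined.

We address both questions for a known propensity score. Our first result finds the order of the largest possible plug-in error, given the sparsity and the $\ell_1$ error, under the conditions that [22] imposes on the data distribution. In their range of $\kappa$, Condition (1.1) is necessary for a guarantee of this form.

The example behind that result has strongly dependent covariates near the decision boundary. Our second result therefore treats a design built from independent coordinates, and gives the leading constant. Consider rules that use $s$ designated covariates and select $k$ of $p_0$ irrelevant ones. Put $H=k\log(p_0/k)$, and assume $k\to\infty$, $k=o(p_0)$ and $s+H=o(n)$. For a linear Gaussian process, fitting and selection contribute additively to an effective dimension $s+2H$. For the value process, the corresponding quantity is

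$$\mathcal D(s,H)=s\,\frac{(x+2)^{3/2}}{x^{1/2}},\qquad x\ge1,\quad x-1-\log x=\frac{2H}{s}.\tag{1.2}$$

It strictly exceeds the sum of the two separate contributions. As a consequence, we obtain the exact bias of best-subset value search in this design.

Formula (1.2) comes from the maximum of Lévy's Brownian field over partly sparse vectors. Fields with isotropic increments were studied by the replica method in [19, 11]. On a full sphere they are mixed spin glasses [17], for which ground state formulas are available [8, 14]. Those formulas account for the endpoint $H=0$. Our index set is a union of spheres whose dimension is negligible compared with the ambient one, and the full-sphere formulas do not cover it. We bound the maximum from above by Guerra's interpolation [12]. We match this bound with a path that alternates variable selection and refitting, building on the incremental constructions of [23, 13].

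Section 2 fixes notation. Section 3 gives the necessary and sufficient condition, and Section 4 gives the exact optimism. Section 5 states the Gaussian result. All proofs are in Section 6, and Section 7 discusses the scope of the results.

## 2. Optimal treatment regime

Let $(X_i,A_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,A,Y)$, with covariates $X\in\mathbb R^p$, treatment $A\in\{0,1\}$ and outcome $Y$. We assume consistency, no unmeasured confounding and a known propensity score $\varpi(x)=\Pr(A=1|X=x)\in(0,1)$. The contrast is linear:

$$\tau(x)=\mathrm E(Y|A=1,X=x)-\mathrm E(Y|A=0,X=x)=x^T\beta_0.$$

Write $V(\beta)$ for the mean outcome under the rule $I(x^T\beta>0)$. The optimal value is $V_0=V(\beta_0)$.

For fixed working functions $h_0$ and $h_1$, let

$$\Gamma^{(1)}=h_1(X)+\frac{A\{Y-h_1(X)\}}{\varpi(X)},\qquad \Gamma^{(0)}=h_0(X)+\frac{(1-A)\{Y-h_0(X)\}}{1-\varpi(X)}.$$

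The score $\Gamma=\Gamma^{(1)}-\Gamma^{(0)}$ satisfies $\mathrm E(\Gamma|X)=\tau(X)$. The AIPWE is

$$\widehat V(\beta)=\frac1n\sum_{i=1}^n\{\Gamma_i^{(0)}+\Gamma_iI(X_i^T\beta>0)\},$$

and $h_0=h_1=0$ gives the IPWE. Plug-in inference rests on the oracle equivalence

$$\sqrt n\{\widehat V(\widehat\beta)-\widehat V(\beta_0)\}=o_p(1).\tag{2.1}$$

Our examples use the randomized trial

$$\varpi\equiv1/2,\qquad Y=(A-1/2)\{\tau(X)+\varepsilon\},\tag{2.2}$$

where $\varepsilon$ is an independent uniform sign. In this trial $\Gamma=\tau(X)+\varepsilon$, both for the IPWE and for the AIPWE with the true conditional means.

## 3. Necessary and sufficient conditions for plug-in inference

Fix constants $\omega_0\ge1$, $c_0\ge2$ and $\bar c\ge1$, and consider three conditions.

(B1.) $\|X\|_\infty\le\omega_0$.

(B2.) $\mathrm E(\Gamma^2|X)\le c_0$.

(B3.) $\Pr(|X^T\beta_0|\le t)\le\bar ct$ for all $t>0$.

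For the IPWE, these follow with suitable constants from Conditions (A5)–(A8) of [22]. Define

$$\mathcal B(\kappa,r)=\{\beta:\|\beta\|_0\le\kappa,\ \|\beta-\beta_0\|_1\le r\},\qquad \Delta_n=\sup_{\beta\in\mathcal B(\kappa,r)}|\widehat V(\beta)-\widehat V(\beta_0)|,$$

with $\Delta_n=0$ if the set is empty. Let

$$\psi_n=r^2+\min\left\{r,\ \sqrt{\frac{r\kappa\log(ep/\kappa)}{n}}\right\}.$$

**Theorem 3.1.** *Let $3\le\kappa\le p/2$ and $0<r\le1$.*

*(i) Under (B1)–(B3), $\mathrm E\Delta_n\le C\psi_n$, where $C$ depends only on $\omega_0,c_0,\bar c$.*

*(ii) If $r\ge1/n$, there is a trial (2.2) satisfying (B1)–(B3), with $\|\beta_0\|_0=1$ and $\lambda_{\min}(\mathrm EXX^T)\ge1/4$, in which $\Pr(\Delta_n\ge c\psi_n)\ge c$. The constant $c>0$ is absolute. The bound holds for the IPWE and for the AIPWE with the true conditional means.*

**Corollary 3.1.** *Let $3\le\kappa_n\le p/2$ and $0<r_n\le1$. The IPWE satisfies (2.1) for every sequence of distributions obeying (B1)–(B3), and every estimator lying in $\mathcal B(\kappa_n,r_n)$ with probability tending to one, if and only if*

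$$r_n\max\big[n^{1/4},\ \min\{\sqrt n,\ \kappa_n\log(ep/\kappa_n)\}\big]\to0.\tag{3.1}$$

In [22], $p\gg n$ and $\kappa_n\log p=o(\sqrt n)$, so (3.1) is exactly the rate in (1.1). The example in part (ii) has bounded outcomes and meets all the conditions of their Theorem 3.1 on the distribution. Their rate condition is therefore unimprovable, whereas their side condition $\kappa_n\log p\log n=o(\sqrt n)$ can be removed.

## 4. Exact optimism of sparse rules

Write $X=(X^{(1)},Z)$ with $Z\in\mathbb R^s\times\mathbb R^{p_0}$, and suppose that $\beta_0=(1,v^*,0)$ for some $v^*\in\mathbb R^s$. Let $T=X^T\beta_0$. We normalize the first coefficient and consider the rules with at most $k$ irrelevant covariates,

$$\mathcal R=\{(1,v,w):v\in\mathbb R^s,\ w\in\mathbb R^{p_0},\ \|w\|_0\le k\}.$$

Put $H=k\log(p_0/k)$ and $N=s+H$. We impose the following conditions.

(C1.) The entries of $Z$ are i.i.d. from a fixed distribution with mean zero, variance one and finite third absolute moment. The vector $Z$ is independent of $(T,\Gamma)$.

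(C2.) The distribution of $(T,\Gamma)$ is fixed, $\Gamma$ is bounded, and $T$ has a bounded density $f$. Both $f(t)$ and $\mathrm E(\Gamma^2|T=t)$ are continuous at zero, with values $f_0>0$ and $\sigma^2>0$.

(C3.) $k\to\infty$, $k/p_0\to0$ and $N/n\to0$.

For example, take $Z$ to have independent uniform signs and $T$ to be independent and uniform on $[-1,1]$. Set $X^{(1)}=T-Z^T(v^*,0)$ with $\|v^*\|_1\le1$, and use (2.2). This design satisfies (C1) and (C2) and has bounded covariates. Condition (C3) allows $\log p_0$ to grow as a power of $n$ and places no restriction on $H/s$.

Define $\mathcal D=\mathcal D(s,H)$ by (1.2), with $\mathcal D(0,H)=2H$. This function is continuous, homogeneous of degree one and positive away from the origin. Hence $\mathcal D\asymp N$.

**Theorem 4.1.** *Assume (C1)–(C3). Let $\rho_n\to0$, with $\rho_n\ge(N/n)^{c}$ for some fixed $c\in(0,1)$. Then*

$$\sup_{\substack{\beta\in\mathcal R\\ \|\beta-\beta_0\|_2\le\rho_n}}\{\widehat V(\beta)-\widehat V(\beta_0)-V(\beta)+V_0\}=\{1+o_p(1)\}\left(\frac{\sigma^2f_0\,\rho_n\,\mathcal D}{\sqrt\pi\,n}\right)^{1/2}.$$

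The constant does not depend on the distribution of the entries of $Z$. Differentiating (1.2) gives

$$\mathcal D(s,0)=3\sqrt3\,s,\qquad \frac{\partial\mathcal D}{\partial H}=2\sqrt{1+2/x}.$$

Thus $\mathcal D(s,H)>3\sqrt3\,s+2H$ whenever $s,H>0$. The freedom to refit the designated coefficients raises the marginal cost of selection by a factor of up to $\sqrt3$.

At the usual sparse regression radius $\rho_n=\sqrt{N/n}$, the optimism has order $(N/n)^{3/4}$, while the loss of true value is $O(N/n)$ by (6.4). Even in this design, that level of accuracy guarantees (2.1) for all estimators in $\mathcal R$ only when $N=o(n^{1/3})$.

The best-subset version of the value search method of [25] attains the worst case at its own distance from $\beta_0$.

**Corollary 4.1.** *Assume (C1)–(C3), let $\widehat\beta$ maximize $\widehat V$ over $\mathcal R$, and put*

$$\rho_*=\left(\frac{\sigma^2\mathcal D}{4\sqrt\pi f_0n}\right)^{1/3}.$$

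*Then, in probability,*

$$\frac{\|\widehat\beta-\beta_0\|_2}{\rho_*}\to1,\qquad \frac{V_0-V(\widehat\beta)}{f_0\rho_*^2}\to\frac12,\qquad \frac{\widehat V(\widehat\beta)-\widehat V(\beta_0)}{f_0\rho_*^2}\to\frac32.$$

*In particular, (2.1) holds if and only if $\mathcal D=o(n^{1/4})$. If $\mathcal D/n^{1/4}\to\gamma<\infty$ and $\sqrt n\{\widehat V(\beta_0)-V_0\}\xrightarrow{d}\mathsf N(0,\sigma_0^2)$, then*

$$\sqrt n\{\widehat V(\widehat\beta)-V_0\}\xrightarrow{d}\mathsf N\left(\frac{3f_0}{2}\Big(\frac{\sigma^2\gamma}{4\sqrt\pi f_0}\Big)^{2/3},\ \sigma_0^2\right).$$

## 5. Maxima of Lévy's Brownian field over partly sparse vectors

From now on, $|u|$ denotes the Euclidean norm. Lévy's Brownian field $W$ is the centered Gaussian field with $W(0)=0$ and $\mathrm E\{W(u)-W(u')\}^2=|u-u'|$. Let

$$\mathcal C=\{(v,w)\in\mathbb R^s\times\mathbb R^{p_0}:\|w\|_0\le k\},\qquad K=\{u\in\mathcal C:|u|\le1\}.$$

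**Theorem 5.1.** *If $k\to\infty$ and $k/p_0\to0$, then for any sequence $s\ge0$,*

$$\mathrm E\max_{u\in K}W(u)=\{1+o(1)\}\,2^{-1/4}\sqrt{\mathcal D(s,H)}.$$

When $H\asymp s$, the proof builds a near maximizer in three phases. The first uses only the $s$ designated coordinates. In the second, each newly selected group of coordinates creates a new gradient in the designated ones, which are then refitted. The third again uses only the designated coordinates.

## 6. Technical proofs

Write $\mathbb G_n$ for the empirical process. The constants $c,C$ may change between lines and do not depend on $n$ or on the dimensions.

*Proof of Theorem 3.1.* For $\beta\in\mathcal B(\kappa,r)$, the function $\Gamma\{I(X^T\beta>0)-I(X^T\beta_0>0)\}$ vanishes unless $|\tau(X)|\le\omega_0r$. Its mean is therefore at most $Cr^2$ in absolute value. The envelope $\bar F=|\Gamma|I(|\tau(X)|\le\omega_0r)$ satisfies $\mathrm E\bar F\le Cr$ and $\mathrm E\bar F^2\le Cr$.

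The first of these bounds gives $\mathrm E\Delta_n\le Cr$. The halfspaces involved form a union of $\binom p\kappa$ classes of VC dimension at most $\kappa$. So the uniform entropy integral is at most $C\{\kappa\log(ep/\kappa)\}^{1/2}$. By Theorem 2.14.1 of [24], the expected supremum of $|\mathbb G_n|$ is at most a constant times this integral times $(\mathrm E\bar F^2)^{1/2}$. This proves (i).

For (ii), put $k=\kappa-2$, $\ell=\lfloor\log_2\{(p-2)/k\}\rfloor$ and $M=k\ell$. Then $M\ge c\kappa\log(ep/\kappa)$. We use the standard construction of a set shattered by sparse halfspaces (compare [1]). Form a block diagonal matrix with $k$ blocks of size $\ell\times2^\ell$, where the columns of each block list all sign vectors. Pad it with zero columns, and call its rows $z_1,\dots,z_M\in\mathbb R^{p-2}$. Every element of $\{-1,1\}^M$ equals $(z_j^Tw)_{j\le M}$ for some $w\in\{0,1\}^{p-2}$ with $k$ ones.

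Let $X^{(1)}$ be uniform on $[-1,1]$ and $\beta_0=(1,0,\dots,0)$. Outside the slab $|X^{(1)}|\le r/2$, let the other covariates be independent uniform signs. Inside it, let

$$X=(X^{(1)},\ 2X^{(1)}/r,\ z_J),$$

with $J$ independent and uniform on $\{1,\dots,M\}$. Generate the outcome by (2.2). Conditions (B1)–(B3) hold. The contribution to $\mathrm EXX^T$ from outside the slab is diagonal, with entries at least $7/24$.

Consider $\beta=(1,-r/2,\eta w)$. Inside the slab, $X^T\beta=\eta z_J^Tw$. For a sufficiently small data-dependent $\eta>0$, all these vectors belong to $\mathcal B(\kappa,r)$ and change no decision at a sample point outside the slab. Comparing the best and the worst sign patterns gives

$$\Delta_n\ge\frac{U}{2n},\qquad U=\sum_{j=1}^M|S_j|,\qquad S_j=\sum_{i=1}^n\Gamma_iI(|X_i^{(1)}|\le r/2,\ J_i=j).$$

The summands of $S_j$ are centered and bounded by two. So $\nu=\mathrm ES_j^2\asymp nr/M$ and $\mathrm ES_j^4\le3\nu^2+4\nu$. Hölder's inequality yields $\mathrm E|S_j|\ge c\min(\nu,\sqrt\nu)$, and hence $\mathrm EU\ge c\min(nr,\sqrt{nrM})$.

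On the other hand, $\mathrm EU^2\le M^2\nu$, and $U$ is at most twice the number of observations in the slab. Since $nr\ge1$, we get $\mathrm EU^2\le C\min(n^2r^2,nrM)$. By the Paley–Zygmund inequality,

$$\Pr\big\{\Delta_n\ge c\min(r,\sqrt{rM/n})\big\}\ge c.\tag{6.1}$$

If $nr^3\le1024$, then $r^2\le32\min(r,\sqrt{rM/n})$ and we are done. Otherwise, take $\beta=(1,-r,0,\dots,0)$, which reverses the decisions in the slab. The difference $\widehat V(\beta)-\widehat V(\beta_0)$ has mean at most $-r^2/8$ and variance at most $2r/n$. Chebyshev's inequality gives $\Pr(\Delta_n\ge r^2/16)\ge1/2$. Taking the larger of this bound and (6.1) proves (ii). □

*Proof of Corollary 3.1.* Condition (3.1) is equivalent to $\sqrt n\psi_n\to0$, so part (i) gives sufficiency. If it fails, then $\psi_n\ge c/\sqrt n$ along a subsequence, on which eventually $r_n\ge\psi_n/2\ge1/n$. Among the finitely many vectors constructed above, choose the one that maximizes $|\widehat V(\beta)-\widehat V(\beta_0)|$. This estimator violates (2.1). □

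For the remaining proofs, note that $k=o(H)$ and $\log p=o(N)$. Let $K_2$ be defined as $K$, with $2k$ in place of $k$. For $0<\epsilon\le1$, every subset of $K_2$ has an $\epsilon$-net $\mathcal N$ with

$$\log|\mathcal N|\le CN\log(e/\epsilon).\tag{6.2}$$

We use three facts about centered Gaussian processes.

(G1) If all variances are at most $\nu$, the maximum is sub-Gaussian about its mean with variance proxy $\nu$ [4]. Hence the expected maximum over a union of $J$ sets exceeds the largest of the $J$ expected maxima by at most $\sqrt{2\nu\log J}$.

(G2) Increasing all mean squared increments increases the expected maximum (Sudakov–Fernique). If two processes on $J$ points have mean squared increments within $\eta$ of each other, their expected maxima differ by at most $\sqrt{\eta\log J}$ [5].

(G3) By Dudley's inequality and (6.2), the expected supremum of $|W(u)-W(u')|$ over $u,u'\in K$ with $|u-u'|\le\epsilon$ is at most $C\{N\epsilon\log(e/\epsilon)\}^{1/2}$.

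*Proof of Theorem 4.1.* We use Theorem 5.1, which is proved independently below. For $\beta=\beta_0+(0,u)$, let

$$F_u=\Gamma\{I(T+Z^Tu>0)-I(T>0)\},\qquad R(u)=-\mathrm EF_u=V_0-V(\beta).$$

The supremum in the theorem equals $n^{-1/2}\sup_{u\in\rho K}\mathbb G_nF_u$, where $\rho=\rho_n$. By independence,

$$\mathrm E(F_u-F_{u'})^2=\mathrm E\left|\int_{-Z^Tu'}^{-Z^Tu}\mathrm E(\Gamma^2|T=t)f(t)\,dt\right|\le C|u-u'|,\qquad R(u)=\mathrm E\int_0^{-Z^Tu}tf(t)\,dt.\tag{6.3}$$

Rosenthal's inequality gives $\mathrm E|Z^Tu|^3\le C|u|^3$. Truncation and (C2) then show that, uniformly in $u,u'\in K$ as $\rho\to0$,

$$\begin{aligned}\rho^{-1}\mathrm{Var}(F_{\rho u}-F_{\rho u'})&=\sigma^2f_0\,\mathrm E|Z^T(u-u')|+o(1),\\ R(\rho u)&=\{f_0/2+o(1)\}\rho^2|u|^2.\end{aligned}\tag{6.4}$$

*Step 1: discretization.* We claim that, for $0<\epsilon\le1$ and $N/n\le\rho\le1$,

$$\mathrm E\sup_{\substack{u,u'\in\rho K\\|u-u'|\le\epsilon\rho}}|\mathbb G_n(F_u-F_{u'})|\le C\sqrt{\epsilon\rho N\log(e/\epsilon)}+\frac{CN\log^2(n/N)}{\sqrt n}.\tag{6.5}$$

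Chain through nets of $\rho K$ with radii $\delta_j=2^{-j}\epsilon\rho$, stopping once $\delta_j\le N/n$. By Bernstein's inequality, (6.2) and (6.3), the links at level $j$ contribute at most

$$C\sqrt{\delta_jN\log(e\rho/\delta_j)}+Cn^{-1/2}N\log(e\rho/\delta_j).$$

These terms sum to at most the right side of (6.5).

It remains to treat pairs with $|u-u'|\le N/n$. The sets $\{T+Z^Tu>0\}$, $u\in\mathcal C$, form a union of at most $e^{H+k}$ classes of VC dimension at most $s+k+1$. The bounded functions $F_u-F_{u'}$ thus have uniform covering numbers at most $(C/\eta)^{CN}$ at radius $\eta$. For such a class with second moments at most $\nu$, Corollary 5.1 of [9] bounds the expected supremum by

$$C\sqrt{N\nu\log(C/\nu)}+Cn^{-1/2}N\log(C/\nu).$$

Taking $\nu=CN/n$ proves (6.5). Under the assumption on $\rho$, the last term of (6.5) is $o(\sqrt{\rho N})$.

*Step 2: Gaussian replacement.* Fix an $\epsilon$-net $\mathcal N$ of $K$ and a constant $L$. We apply Lindeberg's method to a soft maximum, as in [6]. Let $b=L\sqrt N$ and $\Phi(y)=b^{-1}\log\sum_{u\in\mathcal N}e^{by_u}$. This function differs from $\max_uy_u$ by at most $C_\epsilon\sqrt N/L$.

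Write $\langle\cdot\rangle_y$ for the average over $\mathcal N$ with weights proportional to $e^{by_u}$. For $\chi\in\mathbb R^{\mathcal N}$ and $0\le t\le1$,

$$\left|\frac{d^3}{dt^3}\Phi(y+t\chi)\right|\le8b^2\langle|\chi_u|^3\rangle_{y+t\chi}\le8b^2\langle|\chi_u|^3e^{b|\chi_u|}\rangle_y\langle e^{b|\chi_u|}\rangle_y\le8b^2\langle|\chi_u|^3e^{2b|\chi_u|}\rangle_y.$$

The second inequality is Jensen's. The third holds because increasing functions of $|\chi_u|$ are positively correlated.

Replace the $n$ independent copies of $\chi_u=(F_{\rho u}-\mathrm EF_{\rho u})/\sqrt{n\rho}$, one at a time, by centered Gaussian vectors with the same covariance. Since $b/\sqrt{n\rho}\to0$, both kinds of summand satisfy

$$\max_u\mathrm E|\chi_u|^3e^{2b|\chi_u|}\le Cn^{-1}(n\rho)^{-1/2}.$$

At each replacement, the sum $y$ of the other vectors is independent of $\chi$. The total change in $\mathrm E\Phi$ is therefore at most $CL^2N/\sqrt{n\rho}=o(\sqrt N)$. The resulting Gaussian process $\widetilde W$ has bounded variances and the mean squared increments in (6.4).

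*Step 3: comparison with $W$.* The $L^1$ Berry–Esseen inequality [7] gives

$$\big|\mathrm E|Z^Tu|-\sqrt{2/\pi}\,|u|\big|\le C\sum_j|u_j|^3/|u|^2\le C\|u\|_\infty.$$

Partition $\mathcal N$ into cells by rounding each coordinate of $u/\eta$ toward zero. The resulting integer vectors have $\ell_1$ norm at most $\eta^{-2}$. So there are at most $(2p+1)^{\eta^{-2}}=e^{o(N)}$ cells, each of $\ell_\infty$ diameter at most $2\eta$.

Within a cell, the mean squared increments of $\widetilde W$ and of $(\sigma^2f_0\sqrt{2/\pi})^{1/2}W$ differ by at most $C\eta+o(1)$. Apply (G2) within cells and (G1) across cells. The expected maxima over $\mathcal N$ then differ by at most $\{C_\epsilon\sqrt\eta+o(1)\}\sqrt N$.

Let $n\to\infty$, then $\eta\to0$ and $L\to\infty$, and finally $\epsilon\to0$. By (6.5), (G3) and Theorem 5.1,

$$\mathrm E\sup_{u\in\rho K}\mathbb G_nF_u=\{1+o(1)\}(\sigma^2f_0\rho\mathcal D/\sqrt\pi)^{1/2}.$$

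By the variance inequality for bounded empirical processes [4, Chapter 11], the variance of this supremum is at most

$$\sup_{u\in\rho K}\mathrm{Var}(F_u)+Cn^{-1/2}\,\mathrm E\sup_{u\in\rho K}\mathbb G_nF_u=o(\rho N).$$

Chebyshev's inequality completes the proof. □

*Proof of Corollary 4.1.* Write $\widehat\beta=\beta_0+(0,\widehat u)$. Then $\widehat u$ maximizes $n^{-1/2}\mathbb G_nF_u-R(u)$ over $\mathcal C$, and the maximum is nonnegative. By (6.3), $R$ is nondecreasing along rays. With (6.4), this gives $R(u)\ge c\min(|u|^2,1)$.

The covering bound in Step 1 gives $\mathrm E\sup_{\mathcal C}|\mathbb G_nF_u|\le C\sqrt N$, so $\Pr(|\widehat u|>1)\to0$. For $\rho_*\le\rho\le1$, Markov's inequality and (6.5) with $\epsilon=1$ give

$$\Pr(\rho/2<|\widehat u|\le\rho)\le C\rho^{-2}\sqrt{\rho N/n}\le C(\rho_*/\rho)^{3/2}.$$

Summing over dyadic $\rho$ shows that $|\widehat u|=O_p(\rho_*)$. By Theorem 4.1, for each $\lambda>0$,

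$$n^{-1/2}\sup_{u\in\lambda\rho_*K}\mathbb G_nF_u=\{2\sqrt\lambda+o_p(1)\}f_0\rho_*^2.$$

Monotonicity makes this uniform over bounded $\lambda\ge0$. Put $\widehat\lambda=|\widehat u|/\rho_*$. Using (6.4), and $\lambda=1$ for the lower bound, we obtain

$$\frac32-o_p(1)\le\frac{\widehat V(\widehat\beta)-\widehat V(\beta_0)}{f_0\rho_*^2}\le2\widehat\lambda^{1/2}-\frac{\widehat\lambda^2}2+o_p(1).$$

The function $2\sqrt\lambda-\lambda^2/2$ has its unique maximum $3/2$ at $\lambda=1$. Hence $\widehat\lambda\to1$ in probability, and all the assertions follow. □

*Proof of Theorem 5.1.* Let $K^\circ=\{u\in\mathcal C:|u|=1\}$. Approximate $K$ by finitely many dilates of $K^\circ$. The scaling property of $W$, (G1) and (G3) give

$$\mathrm E\max_KW=\mathrm E\max_{K^\circ}W+o(\sqrt N).$$

Let $\xi(q)=1-\sqrt{1-q}=\sum_{j\ge1}c_jq^j$, where every $c_j>0$. On the unit ball, define

$$G(u)=\sum_{j\ge1}\sqrt{c_j}\,\langle\mathbf g_j,u^{\otimes j}\rangle,$$

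where all entries of the tensors $\mathbf g_j$ are independent standard normals. The field $G$ has covariance $\xi(u^Tu')$. On the unit sphere, it has the same mean squared increments as $2^{1/4}W$.

Put $\Lambda(Q)=\mathrm E\max_{\sqrt QK^\circ}G$. Since $\xi(Q)-\xi(Qq)\le\sqrt{1-q}$, (G2) gives $\Lambda(Q)\le\Lambda(1)$. Approximation by finite subsets gives $\Lambda(1)\le\liminf_{Q\uparrow1}\Lambda(Q)$ for fixed dimensions. We must show that $\Lambda(1)\sim\sqrt{\mathcal D}$.

For $x\ge1$, define

$$\theta=\{x(x+2)\}^{-1/2},\qquad q_0=1-x^2\theta^2=\frac2{x+2},\qquad q_1=1-\theta^2.\tag{6.6}$$

Then $q_0\xi'(q_0)=\theta$. For the value of $x$ in (1.2), $\sqrt{\mathcal D}=\sqrt{s\theta}\,(x+2)$.

*Step 1: an interpolation bound.* Fix $0<t_0<\dots<t_L=Q<1$ and $0<m_1\le\dots\le m_L$, and put $y_l=\xi'(t_l)$. Let $g_l$ be the position at time $y_l$ of a standard Brownian motion in $\mathbb R^{s+p_0}$. Define

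$$\Upsilon_L=\max_{u\in\sqrt QK^\circ}u^Tg_L,\qquad \Upsilon_{l-1}=m_l^{-1}\log\mathrm E(e^{m_l\Upsilon_l}|g_{l-1}).$$

Guerra's bound takes the form

$$\Lambda(Q)\le\mathrm E\Upsilon_0-\frac12\sum_{l=1}^Lm_l\int_{t_{l-1}}^{t_l}q\xi''(q)\,dq.\tag{6.7}$$

We recall why it holds on our index set. By continuity, assume that the $m_l$ are distinct. Restrict $u$ to a finite subset and take $b>m_L$. Let $(\omega_\alpha)_{\alpha\in\mathbb N^L}$ be a Ruelle probability cascade with parameters $m_l/b$.

Put $\phi(q)=q\xi'(q)-\xi(q)$. Take independent Gaussian fields $g^\alpha$ and $\eta^\alpha$ on the leaves. Their covariances are $y_lI$ and $\phi(t_l)$ when the last common ancestor of the two leaves has depth $l$. The fields $G(u)+\eta^\alpha$ and $u^Tg^\alpha$ have equal variances. Since $\xi$ is convex on $[-1,1)$, the first has the larger covariances. Gaussian interpolation therefore gives

$$b^{-1}\mathrm E\log\sum_{u,\alpha}\omega_\alpha e^{b\{G(u)+\eta^\alpha\}}\le b^{-1}\mathrm E\log\sum_{u,\alpha}\omega_\alpha e^{bu^Tg^\alpha}.$$

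The cascade identity [21, Theorem 2.9] evaluates each average over $\alpha$ by applying $m_l^{-1}\log\mathrm E\,e^{m_l(\cdot)}$ at levels $l=L,\dots,1$ and then taking the expectation. The field $\eta$ contributes $\frac12\sum_lm_l\{\phi(t_l)-\phi(t_{l-1})\}$. Letting $b\to\infty$ and enlarging the finite subset gives (6.7).

*Step 2: the upper bound.* Let $S$ denote the first $s$ coordinates, and let $J$ range over the $k$-subsets of the others. For a standard normal vector $\zeta$, put

$$\bar s=s+k,\qquad\bar H=\mathrm E\log\sum_J\exp(|\zeta_J|^2/2).$$

For $0<\lambda<1$, subadditivity of $z\mapsto z^\lambda$ and Jensen's inequality give

$$H\le\bar H\le\lambda^{-1}\Big\{\log\binom{p_0}k-\frac k2\log(1-\lambda)\Big\}.$$

Thus $\bar H\sim H$, and $\mathcal D(\bar s,\bar H)\sim\mathcal D(s,H)$ by continuity and homogeneity.

In this step, let $x$ solve $x-1-\log x=2\bar H/\bar s$, and use (6.6). Set

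$$m=\sqrt{\bar s/\theta},\qquad D(q)=\max\{m\xi'(q),\ \sqrt{\bar s\xi''(q)}\}.$$

The first expression is the larger one on $[q_0,q_1]$, and the second is the larger one on $[q_1,1)$. Because $\xi''=2(\xi')^3$, $D$ is a convex function of $\xi'$ with slope at least $m$. In (6.7) we may therefore take $t_0=q_0$, $Q>q_1$ and

$$m_l=\frac{D_l-D_{l-1}}{y_l-y_{l-1}}\ge m,\qquad D_l=D(t_l).$$

Define

$$\Psi_l(g)=\frac1m\log\sum_J\exp\left(\frac{m|g_{S\cup J}|^2}{2D_l}\right).$$

Then $\Upsilon_L\le QD_L/2+\Psi_L(g_L)$. Gaussian integration in $\bar s$ dimensions gives

$$\frac1{m_l}\log\mathrm E\left\{\exp\Big(\frac{m_l|g_{l,S\cup J}|^2}{2D_l}\Big)\Big|\,g_{l-1}\right\}=\frac{|g_{l-1,S\cup J}|^2}{2D_{l-1}}+\frac{\bar s}{2m_l}\log\frac{D_l}{D_{l-1}}.$$

Since $m_l/m\ge1$, Minkowski's inequality in $L^{m_l/m}$ applies to the sum over $J$ and yields

$$\frac1{m_l}\log\mathrm E\{e^{m_l\Psi_l(g_l)}|g_{l-1}\}\le\Psi_{l-1}(g_{l-1})+\frac{\bar s}{2m_l}\log\frac{D_l}{D_{l-1}}.$$

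Finally, $D_0=my_0$, so $\mathrm E\Psi_0(g_0)=(s/2+\bar H)/m$. Iterate the last display, substitute into (6.7) and let the mesh tend to zero. After integration by parts, we get

$$\Lambda(Q)\le\frac{q_0D(q_0)}2+\frac12\int_{q_0}^Q\left(D+\frac{\bar s\xi''}{D}\right)dq+\frac{\bar s/2+\bar H}{m}.$$

We evaluate the right side in units of $\sqrt{\bar s\theta}$. The first term is $1/2$. The middle term contributes $(x-1+\log x)/2$ on $[q_0,q_1]$ and at most $2$ on $[q_1,Q]$. The last term is $1/2+(x-1-\log x)/2$. The total is at most $x+2$. Letting $Q\uparrow1$ proves

$$\Lambda(1)\le\sqrt{\mathcal D(\bar s,\bar H)}=\{1+o(1)\}\sqrt{\mathcal D(s,H)}.$$

*Step 3: preparations for the lower bound.* By passing to subsequences, assume that $H/s\to h\in[0,\infty]$. When $p'/k'\to\infty$, the sum of the largest $k'$ among $p'$ independent standard normals is at least

$$\{1-o_p(1)\}\,k'\sqrt{2\log(p'/k')},\tag{6.8}$$

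and the same bound holds in expectation. To see this, split the variables into $k'$ groups and take the maximum in each.

Suppose that $h=\infty$. Restrict $G$ to the vectors equal to $k^{-1/2}$ on a set $J$ and zero elsewhere. Their inner products lie in $[0,1]$, where $\xi(q)\le q$. Comparison with the linear process $\zeta^Tu$ by (G2), together with (6.8), gives $\Lambda(1)\ge\{1-o(1)\}\sqrt{2H}$, as required.

Now suppose that $h<\infty$, so $s\to\infty$ and $N=O(s)$. Let $x$ solve $x-1-\log x=2h$, use (6.6), and fix $Q\in(q_1,1)$. We need two uniform estimates and a starting point.

On $|u|^2\le Q$, the series for $G$ shows that its derivatives of order at most four along unit vectors have variances at most $C_Q$. The processes $\nabla^jG(u)[e_1,\dots,e_j]$, $j\le3$, therefore have bounded variances and Lipschitz canonical metrics. By Dudley's inequality, (6.2) and (G1), with probability tending to one,

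$$|\nabla^jG(u)[e_1,\dots,e_j]|\le C_Q\sqrt s\quad\text{for all }j\le3,\ u\in\sqrt QK_2,\ e_1,\dots,e_j\in K_2.\tag{6.9}$$

Next let $\mathsf A(u)=\nabla_S^2G(u)/\{s\xi''(|u|^2)\}^{1/2}$, and let $\mu$ be the semicircle law on $[-2,2]$. For every compactly supported Lipschitz function $\varphi$,

$$\sup_{u\in\sqrt QK}\left|s^{-1}\mathrm{tr}\,\varphi\{\mathsf A(u)\}-\int\varphi\,d\mu\right|=o_p(1).\tag{6.10}$$

Indeed, for fixed $u$, the compression of $\mathsf A(u)$ to $u_S^\perp$ is a GOE matrix with off-diagonal variance $1/s$. Wigner's theorem, eigenvalue interlacing and Gaussian concentration bound the probability of a fixed deviation by $2e^{-cs^2}$. This permits a union bound over a net of size $e^{O(s)}$. By (6.9), $\mathsf A$ is Lipschitz in operator norm on $\sqrt QK$, which extends the bound from the net. By interlacing, (6.10) also holds uniformly for compressions to subspaces of codimension at most two.

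For the starting point, we use Theorem 1.1 of [3] with no deterministic field. Let $\widetilde\xi$ be a nonlinear power series with nonnegative coefficients, no constant term and radius of convergence greater than one, and assume $\widetilde\xi''(1)<\widetilde\xi'(1)$. The theorem states that the field with covariance $\widetilde\xi(u^Tu')$ on the unit sphere of $\mathbb R^s$ has maximum $\{s\widetilde\xi'(1)\}^{1/2}+o_p(\sqrt s)$.

This applies to $\widetilde\xi(\cdot)=\xi(q\,\cdot)$ for $q<2/3$, and (6.9) extends the conclusion to $q=2/3$. Since $q_0\le2/3$, a maximizer $u_0$ of $G$ among vectors supported on $S$ with $|u_0|^2=q_0$ satisfies

$$G(u_0)=\sqrt{s\theta}+o_p(\sqrt s).\tag{6.11}$$

*Step 4: selection and refitting.* Fix $L$. Put $\delta=(Q-q_0)/L$, $t_l=q_0+l\delta$ and

$$a(q)=\min\{1,\theta/\sqrt{1-q}\},\qquad a_l=a(t_l),\qquad\alpha_l=\xi'(t_l)(1-a_l)\delta,\qquad\bar\alpha=\sum_{l=0}^{L-1}\alpha_l.$$

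Choose disjoint blocks $B_0,\dots,B_{L-1}$ of $\lfloor p_0/L\rfloor$ coordinates outside $S$. Let $\mathcal F_l$ be generated by the tensor entries whose indices all lie in $S\cup B_0\cup\dots\cup B_{l-1}$. We construct $\mathcal F_l$-measurable points $u_l$, supported on these coordinates, with $|u_l|^2=t_l$.

Given $u_l$, let $\mathcal V\subseteq\mathbb R^s$ be the orthogonal complement of $(u_l)_S$ and $\nabla_SG(u_l)$. Let $\mathsf A$ be the compression of $\mathsf A(u_l)$ to $\mathcal V$. Both are $\mathcal F_l$-measurable. Derivatives at $u_l$ that involve a coordinate of $B_l$ use only tensor entries independent of $\mathcal F_l$. Differentiating the covariance and using $\mathcal V\perp u_l$, we find that the following are conditionally independent given $\mathcal F_l$:

- the derivatives $\partial_jG(u_l)$, $j\in B_l$, each with law $\mathsf N(0,\xi'(t_l))$;
- the projections of $\nabla_S\partial_jG(u_l)$ onto $\mathcal V$, $j\in B_l$, each with law $\mathsf N(0,\xi''(t_l)I_{\mathcal V})$;
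- the matrix $\nabla^2_{B_l}G(u_l)$, which is GOE with off-diagonal variance $\xi''(t_l)$.

We first select coordinates. If $a_l=1$, set $w=0$. Otherwise let $k_l=\lfloor k\alpha_l/\bar\alpha\rfloor$, which tends to infinity. Let $w$ equal $\{(1-a_l)\delta/k_l\}^{1/2}$ on the $k_l$ coordinates of $B_l$ with the largest $\partial_jG(u_l)$, and zero elsewhere. By (6.8) and the independence above,

$$w^T\nabla G(u_l)\ge\alpha_l\sqrt{2H/\bar\alpha}-o_p(\sqrt s),\qquad w^T\nabla^2G(u_l)w=O_p(1).\tag{6.12}$$

Moreover, the projection of $\nabla^2G(u_l)w$ onto $\mathcal V$ is $|w|\sqrt{\xi''(t_l)}\,\zeta$, where $\zeta$ is conditionally standard normal on $\mathcal V$.

We then refit. For a unit vector $e\in\mathcal V$ and $v=\sqrt{a_l\delta}\,e$,

$$v^T\nabla^2G(u_l)w+\frac12v^T\nabla^2G(u_l)v=\delta\sqrt{s\xi''(t_l)}\left\{\sqrt{a_l(1-a_l)}\,\frac{\zeta^Te}{\sqrt s}+\frac{a_l}2e^T\mathsf Ae\right\}.\tag{6.13}$$

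We claim that the term in braces can be made at least $\sqrt{a_l}-o_p(1)$. If $a_l=1$, take a top eigenvector and use (6.10). If $a=a_l<1$, define on $[-2,2]$

$$\varphi(\lambda)=\frac{\sqrt{1-a}}{1-\sqrt a\,\lambda+a}=\sqrt{1-a}\sum_{j\ge0}a^{j/2}P_j(\lambda).$$

Here the $P_j$ are the Chebyshev polynomials orthonormal for $\mu$, which satisfy $\lambda P_j=P_{j+1}+P_{j-1}$. Consequently,

$$\int\varphi^2d\mu=1,\qquad\int\varphi\,d\mu=\sqrt{1-a},\qquad\int\lambda\varphi^2d\mu=2\sqrt a.$$

Extend $\varphi$ to a compactly supported Lipschitz function, and take $e=\varphi(\mathsf A)\zeta/|\varphi(\mathsf A)\zeta|$. Conditional Chebyshev bounds for the three quadratic forms in $\zeta$, together with (6.10), give $\zeta^Te/\sqrt s\to\sqrt{1-a}$ and $e^T\mathsf Ae\to2\sqrt a$ in probability. The term in braces tends to $\sqrt a(1-a)+a\sqrt a=\sqrt a$, which proves the claim.

Set $u_{l+1}=u_l+v+w$. The three vectors are orthogonal, so $|u_{l+1}|^2=t_{l+1}$. At most $k$ coordinates outside $S$ are used in total, so $u_L\in\sqrt QK^\circ$.

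Expand $G$ to second order at each step. We have $v^T\nabla G(u_l)=0$, and (6.9) bounds the remainder by $C_Q\sqrt s\,\delta^{3/2}$. Combining (6.11)–(6.13) gives

$$\frac{G(u_L)}{\sqrt s}\ge\sqrt\theta+\sqrt{2h\bar\alpha}+\delta\sum_{l=0}^{L-1}\sqrt{a_l\xi''(t_l)}-C_Q\sqrt\delta-o_p(1).$$

By (G1), the deterministic part is a lower bound for $\liminf\Lambda(Q)/\sqrt s$, and hence for $\liminf\Lambda(1)/\sqrt s$. Let $L\to\infty$ and then $Q\uparrow1$. The limiting integrals are

$$\int_{q_0}^1\xi'(1-a)\,dq=\theta(x-1-\log x)=2h\theta,\qquad\int_{q_0}^1\sqrt{a\xi''}\,dq=\sqrt\theta\,(\log x+2).$$

Therefore

$$\liminf\frac{\Lambda(1)}{\sqrt s}\ge\sqrt\theta\,(1+2h+\log x+2)=\sqrt\theta\,(x+2).$$

This matches the upper bound. □

## 7. Discussion

Under bounded covariates and the moment and margin conditions, a plug-in guarantee that uses only sparsity and $\ell_1$ error holds exactly under (3.1). In the design of Section 4, the optimism of sparse rules has an explicit leading constant, in which fitting and selection reinforce each other.

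These lower bounds concern evaluation on the training sample with known or fixed nuisance functions. They do not apply to sample splitting, and they do not show that a particular penalized regression estimator attains the worst case. They do show that extending the IPWE guarantee of [22] beyond (3.1) requires more information about the estimator or the design. The exact constant relies on (C1)–(C3) and on the designated covariates containing all effect modifiers. Correlated candidate covariates, and a bounded number of selected covariates with $s\asymp\log p_0$, remain open.
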